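# Second-order efficient response-adaptive randomization with few interim looks for multi-arm trials with prioritized composite endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient randomized-adaptive designs attain the lower bound on the variability of the allocation to first order, and do so by re-estimating their target after every patient or small group. For targets driven by the net treatment benefit of generalized pairwise comparisons, the efficiency theorem is sharpened here to a bounded remainder and extended to all competing designs. If $\sigma^2$ is the semiparametric bound and $n$ the trial size, no design keeps the mean squared error of the arm sizes below $n\sigma^2-O(1)$ throughout a neighbourhood of response laws, and an explicit design achieves $n\sigma^2+O(1)$. That design looks at the data $\log_2\log n+O(1)$ times, which is also shown to be necessary. With a fixed number $J\ge2$ of looks, the least possible excess over $n\sigma^2$ is $\{c_J+o(1)\}n^{2^{1-J}}(\log n)^{1-2^{1-J}}$, and $c_J$ is given explicitly. In particular, two looks suffice for first-order efficiency and one does not.

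## 1. Introduction

A response-adaptive design aims the allocation of patients at a target that depends on the unknown response distributions, and its efficiency is measured by how little the realized allocation varies about that target. Hu, Rosenberger & Zhang (2006) bounded this variability from below in parametric models. The bound was attained by Hu, Zhang & He (2009) for two arms, and by Alkhnefr, Hu & Zhai (2025), Yagouti, Degenne & Kaufmann (2026) and Zhang (2026) for several. Mukherjee (2026) treated endpoints ranked by clinical priority, taking the target to be a function of the net treatment benefits of Buyse (2010). The main theorems of that paper give an iterated-logarithm rate, asymptotic normality, and efficiency among designs that follow an asymptotically linear estimator of the net benefits. Baldi Antognini, Frieri & Zagoraiou (2026) have since attained the semiparametric bound for general functionals of the response distributions.

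These efficiency theorems identify a limiting covariance. They concern the leading term $n\sigma^2$ of the mean squared error of the arm sizes, and cannot separate designs that differ by $o(n)$. The designs also consult the outcomes very often. Most are fully sequential, and the grouped design of Zhang & Zhang (2026) assumes groups of size $o(n^{1/2})$, hence more than $n^{1/2}$ updates. In a confirmatory trial each update requires unblinded access to every endpoint in the hierarchy. It is therefore of interest to know how precisely the bound can be attained, and with how few updates.

The design proposed here stops each arm a little short of its estimated final size, and then refines the estimate. The idea comes from multistage sequential analysis. Hall (1981) and Lorden (1983) used three stages for estimation and testing, and Woodroofe & Hardwick (1990), Hardwick & Stout (2002) and Zhao (2023) studied allocation in stages under other losses. The closest antecedent is Bartroff (2006, 2007), who derived iterated square-root stage sizes and exact constants for boundary crossing and tests of simple hypotheses. The rate found below is the square of his $J$th critical function, and the safety factor in (4) has the same form as his. An order of $\log\log n$ stages is also familiar from batched bandits (Perchet et al., 2016). The present problem differs in that the boundary is a vector of unknown nonparametric functionals and the loss is a second-order term in a mean squared error. The lower bound uses the van Trees method (Gill & Levit, 1995), with a Gaussian prior adapted to all $K$ least favourable directions at once. The upper bound uses a bootstrap correction of a truncation bias.

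There are three results. First, the rates and normal limits of Mukherjee (2026) are obtained with two looks, under a weaker smoothness condition. Second, the efficiency bound is shown to hold for every design with remainder $O(1)$, and to be attainable to that precision if and only if the number of looks is at least $\log_2\log n-O(1)$. Third, the exact cost of any fixed number of looks is determined. Section 2 describes the setting and the designs, Section 3 states the theorems and works an example, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Framework

### 2.1. Arms, prioritized endpoints and the target

There are $K\ge2$ arms and a fixed total of $n$ patients. The $i$th patient on arm $l$ has response $\xi_{i,l}$, a vector listing the endpoints in order of priority together with any censoring indicators. Its law is $P_l$, and $P=(P_1,\ldots,P_K)$ is unrestricted. The comparison kernel $h(a,a')$ is $1$ or $-1$ according as $a$ is better or worse than $a'$ at the first endpoint that separates them, and is $0$ if none does. The net benefits and their projections are
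$$
\Delta_{ll'}=\iint h\,dP_l\,dP_{l'},\qquad \varphi_{ll'}(a)=\int h(a,y)P_{l'}(dy)-\Delta_{ll'}.
$$
The target allocation is $v=v(P)=\rho(\Delta)$, where $\Delta=(\Delta_{ll'})_{l<l'}$.

Let $\dot\rho_{ll'}\in\mathbb R^K$ be the derivative of $\rho$ at $\Delta$ with respect to $\Delta_{ll'}$ for $l<l'$, and set $\dot\rho_{l'l}=-\dot\rho_{ll'}$. The influence function of $v$ on arm $l$ is
$$
\psi_l(a;P)=\sum_{l'\ne l}\dot\rho_{ll'}\varphi_{ll'}(a).\tag{1}
$$
Its coordinates $\psi_{1l},\ldots,\psi_{Kl}$ sum to zero. Put
$$
\nu_{kl}=\int\psi_{kl}^2\,dP_l,\qquad \sigma_k^2=\sum_l\frac{\nu_{kl}}{v_l},\qquad W_{kl}=\frac{\nu_{kl}}{v_l^2}.\tag{2}
$$
Here $\sigma_k^2$ is the efficiency bound of Mukherjee (2026) for arm $k$.

For a vector $x$ of arm sizes, let $\hat P(x)$ consist of the empirical laws of the first $x_l$ responses on each arm $l$. Let $\hat\Delta(x)$ be the corresponding vector of two-sample $U$-statistics, and $T(x)=n\rho\{\hat\Delta(x)\}$ the estimated target in numbers of patients. Inequalities, square roots and integer parts of vectors are taken coordinatewise, and $\mathbf 1$ is the vector of ones.

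### 2.2. Interim looks and excess risk

A design with $J$ looks enrols patients in $J+1$ stages and sees responses only at the end of each stage. Let $M^j$ be the vector of arm sizes at look $j$, so that
$$
0=M^0\le M^1\le\cdots\le M^{J+1}=N,\qquad \textstyle\sum_kN_k=n.
$$
Write $m_j=n-\sum_kM^j_k$ for the number of patients still to be assigned. Let $U$ collect all external randomization, and let $\mathcal G_j$ be generated by $U$ and the responses $\xi_{i,l}$ with $i\le M^j_l$. The only requirement is that $M^{j+1}$ be $\mathcal G_j$-measurable. Stage sizes may therefore depend on the data, and fully sequential designs are the case $J=n-1$.

Designs are compared by their excess risk over the bound,
$$
R_{n,k}(P)=E_P(N_k-nv_k)^2-n\sigma_k^2,\qquad R_n=\sum_kR_{n,k}.\tag{3}
$$

Fix a vector $b$ with positive coordinates whose sum is less than one, and let $\mathcal P_b=\{P:v_k(P)>b_k\text{ for all }k\}$. A sequence of designs has *burn-in at most $b$* if $M^1_k\le nb_k+o_P(n)$ for every $k$. The law of $M^1$ does not depend on $P$. Hence any sequence with $N/n\to v(P)$ in probability throughout a model has this property whenever each $b_k$ is at least the infimum of $v_k$ over the model. Conversely, if $\rho$ is continuous and positive, as Mukherjee (2026) assumes, then for small enough $b$ the class $\mathcal P_b$ contains every $P$.

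### 2.3. Efficient designs with few looks

Both designs below start with $M^1=\lceil nb\rceil$ and assign the treatments within each stage in uniformly random order. The *rounding* of a vector $Y$ with sum $n$ is defined by $N_1+\cdots+N_k=\lfloor Y_1+\cdots+Y_k+U'\rfloor$, where $U'$ is an independent uniform variable on $[0,1)$. It has mean $Y$ and satisfies $\lfloor Y\rfloor\le N\le\lceil Y\rceil$.

The *two-look design* takes $M^2=\lfloor T(M^1)-n^{2/3}\mathbf 1\rfloor$ and lets $N$ be the rounding of $T(M^2)$. If either step would reduce an arm size, the trial is completed arbitrarily.

The *$J$-look design*, for $J\ge2$, tunes the shortfall and repeats the step. Write
$$
u_j=n^{2^{1-j}}.
$$
Choose $\eta\in(0,1]$ and a smooth function $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and to zero outside $[-1-\eta,1+\eta]$. Let $u_*$ be a large constant depending only on $K,\rho,b,\eta$ and $\chi$, and suppose $n\ge u_*^2$. If $u_J<u_*$, first lower $J$ to the largest value with $u_J\ge u_*$.

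The design keeps a working target $Y^j$. Initially $Y^1=T(M^1)$ if $T(M^1)\ge M^1+n^{2/3}\mathbf 1$, and $Y^1=M^1+m_1\mathbf 1/K$ otherwise. At look $j<J$ it computes
$$
V^j_k=n^2\sum_l\nu_{kl}\{\hat P(M^j)\}\Big(\frac1{M^j_l}-\frac1{Y^j_l}\Big)+\eta m_j,\qquad
t^j_k=\{2(1-2^{j-J})V^j_k\log m_j\}^{1/2},\tag{4}
$$
and continues enrolment up to
$$
M^{j+1}=\lfloor Y^j-(1+2\eta)t^j\rfloor.\tag{5}
$$
The first term of $V_k^j$ estimates the variance of the revision of the target that is still to come.

At the second look, $Y^2=T(M^2)$ if $|T_k(M^2)-Y^1_k|\le t^1_k$ for all $k$, and $Y^2=Y^1$ otherwise. For $j\ge2$ let
$$
Z_j=\sum_l\frac n{M^j_l}\sum_{M^j_l<i\le M^{j+1}_l}\psi_l\{\xi_{i,l};\hat P(M^j)\},\qquad
\Psi_j(z)=z\Big\{1-\prod_k\chi(z_k/t^j_k)\Big\},\tag{6}
$$
and update by
$$
Y^{j+1}=Y^j+T(M^{j+1})-T(M^j)-\{\Psi_j(Z_j)-E^*\Psi_j(Z_j^*)\}.\tag{7}
$$
Here $Z_j^*$ is $Z_j$ with the new responses replaced by independent draws from $\hat P(M^j)$, and $E^*$ averages over these draws. Subtracting $\Psi_j(Z_j)$ suppresses the rare revision that would put the target below the number already treated. The bootstrap term offsets the resulting bias.

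Finally, $N$ is the rounding of $Y^J$. Lemma 2 shows that every stage is feasible, whatever the responses.

## 3. Asymptotic properties

### 3.1. Conditions

**Condition 1.** The responses take values in a Euclidean space, are independent of one another and of $U$, and have law $P_l$ on arm $l$. The kernel $h$ is fixed, measurable and antisymmetric, with $|h|\le1$. The map $\rho$ is measurable on a neighbourhood of the cube $[-1,1]^{K(K-1)/2}$, and its coordinates sum to one and are non-negative on the cube.

**Condition 2.** The map $\rho$ is three times continuously differentiable.

**Condition 3.** At the law $P^0$ under consideration, $\nu_{kl}>0$ for all $k$ and $l$.

Condition 2 is needed only for the second-order statements. Condition 3 is needed only for the lower bounds that involve $J$. Neighbourhoods are taken in total variation.

Let $\Sigma$ be the covariance matrix of $\{v_l^{-1/2}\varphi_{ll'}(\xi_{1,l})-v_{l'}^{-1/2}\varphi_{l'l}(\xi_{1,l'})\}_{l<l'}$. Let $\Gamma=\sum_lv_l^{-1}\operatorname{cov}\{\psi_l(\xi_{1,l})\}$, whose diagonal entries are the $\sigma_k^2$. For fixed $J$, put
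$$
a_{n,j}=u_j(\log n)^{1-2^{1-j}},\qquad \lambda_j=2^{1-j}-2^{1-J},\qquad \tau_k^2=\sum_l\nu_{kl}\Big(\frac1{b_l}-\frac1{v_l}\Big).
$$
Define vectors in $\mathbb R^K$ by
$$
q^1=(\tau_1^2,\ldots,\tau_K^2),\qquad s^{j+1}=(2\lambda_jq^j)^{1/2},\qquad q^{j+1}=Ws^{j+1}\qquad(1\le j<J),\tag{8}
$$
and set $c_J(P)=\sum_kq^J_k$.

### 3.2. Main results

**Theorem 1.** *Suppose that Condition 1 holds, $P\in\mathcal P_b$, and $\rho$ is differentiable at $\Delta$. Under the two-look design, with the same response sequences used for every $n$, each of*
$$
n\{\hat\Delta(N)-\Delta\},\qquad N-nv,\qquad N-T(N)
$$
*is $O\{(n\log\log n)^{1/2}\}$ almost surely. Moreover $N-T(N)=o_P(n^{1/2})$, and*
$$
n^{1/2}\{\hat\Delta(N)-\Delta\}\to\mathcal N(0,\Sigma),\qquad n^{1/2}(N/n-v)\to\mathcal N(0,\Gamma)
$$
*in distribution.*

**Theorem 2.** *Suppose that Conditions 1 and 2 hold, and let $\mathcal U\subset\mathcal P_b$ be a neighbourhood of $P^0$.*

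*(i) There is a constant $C$ such that $\sup_{\mathcal U}R_n\ge-C$ for every $n$ and every design.*

*(ii) Under Condition 3 there are $c,C>0$ such that any sequence of designs with $J=J_n\ge1$ looks and burn-in at most $b$ satisfies, for all large $n$,*
$$
\sup_{\mathcal U}R_n\ge c\,n^{2^{1-J}}-C.
$$

*(iii) Let $b'_k>b_k$ for all $k$. There is a constant $C$ such that, for all $n\ge u_*^2$, $J\ge2$, $P\in\mathcal P_{b'}$ and $k$, the $J$-look design satisfies*
$$
|R_{n,k}(P)|+E_P\|N-T(N)\|^2\le C\,n^{2^{1-J}}(1+2^{1-J}\log n).
$$

**Theorem 3.** *Suppose that Conditions 1 and 2 hold, and fix $J\ge2$.*

*(i) Let Condition 3 hold at $P^0\in\mathcal P_b$. For every neighbourhood $\mathcal U\subset\mathcal P_b$ of $P^0$, any sequence of designs with $J$ looks and burn-in at most $b$ satisfies*
$$
\liminf_{n\to\infty}\ \sup_{\mathcal U}R_n/a_{n,J}\ge c_J(P^0).
$$

*(ii) Let $b'_k>b_k$ for all $k$. The $J$-look design satisfies*
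$$
\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_{b'}}\max_k\big|R_{n,k}(P)/a_{n,J}-q^J_k(P)\big|=0.
$$

Theorem 1 gives the conclusions of Theorems 1 and 2 of Mukherjee (2026) with two looks instead of order $n$, and with one derivative of $\rho$ instead of two. By Theorem 2(ii), a single look leaves an excess of order $n$.

Theorem 2 strengthens the efficiency theorem of that paper in both its range and its precision. The competing designs are arbitrary, and the remainder is $O(1)$ rather than $o(n)$. Taking $J=\lceil\log_2\log n\rceil$ in part (iii) gives
$$
E_P(N_k-nv_k)^2=n\sigma_k^2+O(1),\qquad E_P\|N-T(N)\|^2=O(1).
$$
By part (i), looking after every patient can gain at most a constant. By part (ii), a bounded excess requires $J\ge\log_2\log n-O(1)$.

Since $c_J$ is continuous in $P$, the two parts of Theorem 3 match. They identify $c_J(P^0)a_{n,J}$ as the local asymptotic minimax excess risk with $J$ looks.

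### 3.3. Example: three arms with a common response law

The target used by Mukherjee (2026) simplifies to $\rho_k=(1+\bar\Delta_k)/K$, where $\bar\Delta_k$ is the average of $\Delta_{kl}$ over $l\ne k$. It is affine, so Condition 2 holds.

Take $K=3$, identical arms, and a hierarchy that orders the responses totally and without ties. Each $\varphi_{ll'}$ is then uniform on $[-1,1]$, so $\nu_{kk}=1/27$ and $\nu_{kl}=1/108$ for $l\ne k$. Condition 3 holds, $\sigma_k^2=1/6$, and the rows of $W$ sum to $1/2$. If the first look comes halfway through the trial, then $b_k=1/6$ and $\tau_k^2=1/6$. By (8), the optimal mean squared error per arm is
$$
\frac n6+\frac{1+o(1)}{\sqrt{24}}(n\log n)^{1/2}\quad(J=2),\qquad
\frac n6+\frac{1+o(1)}{\sqrt{32}}\,n^{1/4}(\log n)^{3/4}\quad(J=3).
$$

## 4. Discussion

The precision with which the efficiency bound can be attained is governed by $n^{2^{1-J}}$, so a few well-placed looks do nearly all the work of continuous monitoring. After the burn-in, the looks of the proposed design cluster near the end of the trial.

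The saving has a price. The trial size must be known in advance, and efficiency is obtained at that size rather than at every intermediate one. A fixed fraction of patients is allocated before any adaptation, and the responses of each stage must be available before the next begins. The kernel must be fixed, which permits Gehan scoring of censored times but not scores based on estimated survival curves. The constant $u_*$ has not been optimized, and no claim is made about performance in trials of moderate size.

Two quantitative questions remain. One is the value of the bounded term in Theorem 2. The other is the factor $1+2^{1-J}\log n$ between its parts (ii) and (iii), when $J$ grows but $u_J$ is unbounded.

## Appendix

### Proofs

The Euclidean norm is $\|\cdot\|$ and the $L^p$ norm is $\|\cdot\|_p$. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$. Except where $J$ is declared fixed, they do not depend on $J$. In A3–A5 all estimates are uniform over $\mathcal P_{b'}$. An event is *negligible* if its probability is $O(n^{-p})$ for every $p$. Define
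$$
S_l(i)=\sum_{i'\le i}\psi_l(\xi_{i',l};P),\qquad L(x)=\sum_l\frac{S_l(x_l)}{v_l},\qquad F(x)=x-nv-L(x).
$$

The part of any $\mathcal G_j$-event on which $M^j=x$ is determined by $U$ and the responses $\xi_{i,l}$ with $i\le x_l$. Given $\mathcal G_j$, the unused responses are therefore independent with their original laws. In particular $L(M^j)$ is a martingale in $j$, and
$$
\operatorname{var}\{L_k(M^{j+1})-L_k(M^j)\mid\mathcal G_j\}=\sum_lW_{kl}(M^{j+1}_l-M^j_l).\tag{9}
$$
Conditioning on the arm sizes can change the law of the responses already used. Those are controlled by maximal inequalities, and no result of Mukherjee (2026) is invoked.

#### A1. Uniform bounds for the net benefit

Let $\mathcal I$ be the set of integer vectors with $nb_l\le x_l\le n$. The kernel $h^\circ_{ll'}(a,a')=h(a,a')-\Delta_{ll'}-\varphi_{ll'}(a)+\varphi_{l'l}(a')$ integrates to zero in each argument. With
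$$
A_{ll'}(x)=\sum_{i\le x_l}\varphi_{ll'}(\xi_{i,l}),\qquad B_{ll'}(x)=\sum_{i\le x_l}\sum_{i'\le x_{l'}}h^\circ_{ll'}(\xi_{i,l},\xi_{i',l'}),
$$
Hoeffding's decomposition reads
$$
\hat\Delta_{ll'}(x)-\Delta_{ll'}=\frac{A_{ll'}}{x_l}-\frac{A_{l'l}}{x_{l'}}+\frac{B_{ll'}}{x_lx_{l'}}.\tag{10}
$$

**Lemma 1.** *There is a random variable $\Xi\ge1$, with $\|\Xi\|_p\le C_p$ for all $p$, $n$ and $P$, such that $|A_{ll'}(x)|\le n^{1/2}\Xi$ and $|B_{ll'}(x)|\le n\Xi$ on $\mathcal I$.*

*Under Condition 2, there is a fixed ball $\mathbb B$ containing all values of $f_l=(n/x_l)\psi_l\{\cdot\,;\hat P(x)\}$, and $\Xi$ can be chosen so that, on $\mathcal I$, also $|\nu_{kl}\{\hat P(x)\}-\nu_{kl}|\le n^{-1/2}\Xi$ and*
$$
\Big|\int g(f_l)\,d\{\hat P_l(x)-P_l\}\Big|\le n^{-1/2}\Xi\tag{11}
$$
*for every smooth $g$ whose partial derivatives of orders $1,\ldots,K$ are bounded by one on $\mathbb B$.*

*Proof.* The inequalities of Doob and Marcinkiewicz–Zygmund give the bound for $A$. Applying each of them once in each index gives the bound for $B$.

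Let $H(a)\in[-1,1]^{K-1}$ have coordinates $\int h(a,y)P_{l'}(dy)$ for $l'\ne l$, and let $\hat H(a;x)$ be its empirical version. The function $G(a)=\max_{\mathcal I}\|\hat H(a;x)-H(a)\|$ is independent of the responses on arm $l$, and $\|G(a)\|_p\le C_pn^{-1/2}$ for each $a$. By (1), $f_l$ is an affine function of $\hat H$ with bounded coefficients. Taking $\mathbb B$ large, we have $g(f_l)=\tilde g(\hat H)$, where $\tilde g$ has bounded derivatives of orders $1,\ldots,K$ on $[-2,2]^{K-1}$. Replacing $\hat H$ by $H$ changes the left side of (11) by at most
$$
C\int G\,dP_l+Cn^{-1}\sum_{i\le n}G(\xi_{i,l}),
$$
whose $L^p$ norm is $O(n^{-1/2})$.

Multiply $\tilde g-\tilde g(0)$ by a smooth cutoff that equals one on $[-1,1]^{K-1}$ and is supported in $(-2,2)^{K-1}$. The Fourier coefficients of the product on $[-\pi,\pi]^{K-1}$ are $O\{(1+\|w\|)^{-K}\}$. What remains of (11) is thus at most
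$$
C\sum_{w\in\mathbb Z^{K-1}}(1+\|w\|)^{-K}\max_{\mathcal I}\Big|\int\exp(\mathrm i\,w^{\mathrm T}H)\,d\{\hat P_l(x)-P_l\}\Big|.
$$
This does not involve $g$, and its $L^p$ norm is $O(n^{-1/2})$.

For $\nu_{kl}$, apply (11) with quadratic $g$, and note that $\|\psi_l\{a;\hat P(x)\}-\psi_l(a;P)\|\le C\{G(a)+\|\hat\Delta(x)-\Delta\|\}$. ∎

Under Condition 2, (10) and Lemma 1 give, for $x\in\mathcal I$,
$$
\|T(x)-nv\|\le Cn^{1/2}\Xi,\qquad T(x)-nv=\sum_l\frac n{x_l}S_l(x_l)+O(\Xi^2).\tag{12}
$$

#### A2. Proof of Theorem 1

By the Borel–Cantelli lemma, $\Xi=o(n^{1/10})$ almost surely. The law of the iterated logarithm for the sums $A_{ll'}$, together with (10), shows that $n\|\hat\Delta(x)-\Delta\|$ is almost surely $O\{(n\log\log n)^{1/2}\}$ uniformly on $\mathcal I$. By differentiability, so is $\|T(x)-nv\|$. Hence both steps of the design are eventually feasible, with $M^2=nv-n^{2/3}\mathbf 1+o(n^{2/3})$ and $N=T(M^2)+O(1)$. The almost sure statements follow.

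For any random $x\in\mathcal I$ with $x/n\to v$ in probability, Kolmogorov's maximal inequality and (10) give
$$
\hat\Delta(x)=\hat\Delta(\lfloor nv\rfloor)+o_P(n^{-1/2}),\qquad T(x)-nv=L(\lfloor nv\rfloor)+o_P(n^{1/2}).
$$
Apply this with $x=M^2$ and $x=N$, and use the central limit theorem at the fixed sizes $\lfloor nv\rfloor$. ∎

#### A3. Feasibility of the $J$-look design

In A3–A5, $J$ is the number of looks actually used, so $u_J\ge u_*$. Put $r^j=Y^j-M^j$ and $\bar m_j=u_j\log u_j$. Define $Z_J$ by (6) with $M^{J+1}=N$.

**Lemma 2.** *If $u_*$ is large enough, then for all response values every stage is feasible and each $Y^j$ sums to $n$. For $1\le j<J$, all coordinates of $t^j$ and $r^{j+1}$ lie between $c(m_j\log m_j)^{1/2}$ and $C(m_j\log m_j)^{1/2}$. For $2\le j\le J$,*
$$
u_j\le m_j\le\min(C\bar m_j,n^{2/3}),\qquad \|T(M^{j+1})-T(M^j)-Z_j\|\le Cm_j^{1/2}.\tag{13}
$$

*Proof.* The proof is by induction on $j$, with constants that do not depend on $u_*$. Since $r^j\ge0$ sums to $m_j$ and $M^j\ge nb$, we have $\eta m_j\le V^j_k\le Cm_j$. Also $1/2\le1-2^{j-J}\le1$, which gives the bounds on $t^j$. Now $r^1_k\ge n^{2/3}$, and $r^j_k\ge cm_j$ for $j\ge2$ because the coordinates of $r^j$ are comparable. In both cases $r^j_k\ge3t^j_k$, so $M^{j+1}\ge M^j$.

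For $j\ge2$, the change in the empirical law of arm $l$ is
$$
\frac1{M^{j+1}_l}\sum_{M^j_l<i\le M^{j+1}_l}\{\delta_{\xi_{i,l}}-\hat P_l(M^j)\},
$$
which has total variation $O(m_j/n)$. As $\Delta$ is bilinear, Taylor's theorem gives $T(M^{j+1})-T(M^j)=Z_j+O(m_j^2/n)$. The remainder is $O(m_j^{1/2})$ because $m_j\le n^{2/3}$.

The $k$th coordinate of $Z_j-\Psi_j(Z_j)$ is at most $(1+\eta)t^j_k$ in absolute value. Also $E^*\|\Psi_j(Z_j^*)\|\le E^*\|Z_j^*\|\le Cm_j^{1/2}$, since the bootstrap summands are centred and bounded. For large $u_*$ it follows that
$$
|Y^{j+1}_k-Y^j_k|\le(1+3\eta/2)t^j_k,
$$
and this holds for $j=1$ by construction. By (5), $\eta t^j_k/2\le r^{j+1}_k\le7t^j_k$. The sum of $Y^j$ is preserved because the coordinates of $\psi_l$ sum to zero.

Summing over $k$ shows that $m_{j+1}$ is of exact order $(m_j\log m_j)^{1/2}$. As $m_1$ is of order $n$, this gives $u_{j+1}\le m_{j+1}\le n^{2/3}$. If $m_j\le C'\bar m_j$, then $m_{j+1}\le2C\{C'(2+\log C')\}^{1/2}\bar m_{j+1}$, which is at most $C'\bar m_{j+1}$ for large $C'$. Finally $N\ge\lfloor Y^J\rfloor\ge M^J$. ∎

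#### A4. The truncation corrections

Let $\Lambda_1=T(M^2)-Y^2$ and $\Lambda_j=\Psi_j(Z_j)-E^*\Psi_j(Z_j^*)$ for $2\le j<J$. With $\Lambda=\sum_{j<J}\Lambda_j$, we have $Y^J=T(M^J)-\Lambda$.

**Lemma 3.** *For $2\le j<j'\le J+1$, $\|T(M^{j'})-T(M^j)\|_p\le C_p\bar m_j^{1/2}$. Moreover, for every $k$,*
$$
E\|\Lambda\|^2+\big|E[\{T_k(M^J)-nv_k\}(\Lambda)_k]\big|\le Cu_J.
$$

*Proof. Step 1 (a tail bound).* Let $S$ be a sum of independent variables bounded by $C$, with $|ES|\le Cm^{1/2}$ and $\operatorname{var}S\le V-\eta m/2$, where $V\le Cm$. By Bernstein's inequality there is $\delta\in(0,1/2)$ such that, for large $m$ and $1/2\le\lambda\le1$,
$$
\operatorname{pr}\{|S|\ge(2\lambda V\log m)^{1/2}-Cm^{1/2}\}\le2m^{-\lambda-2\delta}.\tag{14}
$$
For $m=m_j$ and $\lambda=1-2^{j-J}$, the right side is at most $C\pi_j$, where $\pi_j=u_Ju_j^{-1-2\delta}$.

*Step 2 (the first correction).* Off a negligible event, $\Xi\le n^{1/10}$, $Y^1=T(M^1)$, $M^2=nv+O(n^{3/5})$, and $V^1_k\ge n\tau_k^2+3\eta m_1/4$. By Hoeffding's inequality, also $S_l(M^2_l)-S_l(\lfloor nv_l\rfloor)=O(n^{2/5})$ off a negligible event. Then (12) gives
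$$
T(M^2)-T(M^1)=\sum_l\{S_l(\lfloor nv_l\rfloor)/v_l-S_l(M^1_l)/b_l\}+O(n^{2/5}).
$$
The $k$th coordinate of the sum has bounded independent centred terms and variance $n\tau_k^2+O(1)$. Thus (14) gives $\operatorname{pr}(\Lambda_1\ne0)\le C\pi_1$. By (12), $\|\Lambda_1\|_p\le C_pn^{1/2}$.

*Step 3 (later corrections).* Let $j\ge2$. Let $\Xi_j\le\Xi$ be $n^{1/2}$ times the supremum, over $l$ and $g$, of the left side of (11) at $x=M^j$. It is $\mathcal G_j$-measurable. Condition on $\mathcal G_j$ and suppose $\Xi_j\le n^{1/10}$. The complementary event is negligible and all quantities are $O(n)$ on it, so it does not affect the moment bounds below.

A summand $f_l$ of $Z_j$ is centred under $\hat P_l(M^j)$, and its first two moments change by $O(n^{-2/5})$ under $P_l$. Since $m_j\le n^{2/3}$, both $Z_j$ and $Z_j^*$ have conditional $L^p$ norm at most $C_pm_j^{1/2}$. With (13) and $\bar m_{j+1}\le\bar m_j/2$, this proves the first assertion of the lemma.

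Now let $j<J$. Let $S$ be a sum of some or all of the summands of $Z_j$, each drawn from either $P_l$ or $\hat P_l(M^j)$. At most $r^j_l$ of them come from arm $l$, and $Y^j_l/M^j_l=1+O(n^{-1/3})$. Hence $\|ES\|\le Cm_j^{1/2}$, and the $k$th coordinate has variance at most $V^j_k-\eta m_j/2$. By (14), the set $S+\mathbb B$ lies inside the open box $\{z:|z_k|<t^j_k\text{ for all }k\}$ with probability at least $1-C\pi_j$.

The function $\Psi_j$ vanishes on that box. Its derivatives of orders $1,\ldots,K$ are bounded everywhere, because the $t^j_k$ are comparable. The corresponding derivatives of $a\mapsto E\Psi_j(S+a)$ are therefore at most $C\pi_j$ on $\mathbb B$. Replace the summands of $Z_j$ by those of $Z_j^*$ one at a time, as in Lindeberg's method, and apply (11) at each replacement. This gives
$$
\|E(\Lambda_j\mid\mathcal G_j)\|\le Cm_j\pi_jn^{-1/2}\Xi_j.\tag{15}
$$

*Step 4 (summation).* Take $p=8/\delta$. By Hölder's inequality and Steps 2 and 3, for every $j<J$,
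$$
\|\Lambda_j\|_2^2+\bar m_j^{1/2}\|\Lambda_j\|_{p/(p-1)}\le C\bar m_j\pi_j^{1-2/p}\le Cu_Ju_j^{-\delta},\tag{16}
$$
where the last step uses $\pi_j\ge u_j^{-2}$. Since $u_j=u_{j+1}^2$, the sum $\sum_ju_j^{-\delta/2}$ is bounded, and so $E\|\Lambda\|^2\le Cu_J$.

For the cross term with $j\ge2$, write
$$
T(M^J)-nv=\{T(M^j)-nv\}+\{T(M^J)-T(M^j)\}.
$$
By (12) and (15), the first part contributes at most $C\bar m_j\pi_j$. By Hölder's inequality and (16), the second contributes at most $Cu_Ju_j^{-\delta}$. For $j=1$, use (12) and (16) directly. Summing over $j$ completes the proof. ∎

#### A5. Proof of Theorems 2(iii) and 3(ii)

**Lemma 4.** *Let $\bar r$ be a non-random vector with $\|\bar r\|\le C\bar m_J$, and put $\mathcal E=u_J+\|r^J-\bar r\|_2$. Then $R_{n,k}=(W\bar r)_k+O(\mathcal E)$.*

*Proof.* Write $M=M^J$, and evaluate $T$, $L$, $S_l$, $A$ and $B$ at $M$. Let $S_{kl}$ be the $k$th coordinate of $S_l$. By Lemma 3 and the unbiasedness of the rounding,
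$$
E(N_k-nv_k)^2=E(T_k-nv_k)^2+O(u_J).
$$

*Step 1 (expansion).* Put $d=M-nv$ and $\gamma=1+n^{-1/2}\bar m_J$, so that $\gamma^2\le Cu_J$. Since $d=(Y^2-nv)+(Y^J-Y^2)-r^J$, Lemma 2 and (12) give $\|d\|_p\le C_pn^{1/2}\gamma$. Expand $\rho$ to second order, and expand $1/M_l$ about $1/(nv_l)$ in (10). This yields
$$
T_k-nv_k=L_k+Q_k+Q'_k,\qquad Q_k=-\frac1n\sum_l\frac{d_lS_{kl}}{v_l^2}+\frac1n\{\mathcal Q(A)+\mathcal L(B)\}.
$$
Here $\mathcal Q$ is a quadratic form and $\mathcal L$ a linear form, both with bounded non-random coefficients. Lemma 1 gives $\|Q_k\|_2\le C\gamma$ and $\|Q_k'\|_2\le C\gamma^2n^{-1/2}$. Therefore
$$
E(T_k-nv_k)^2=EL_k^2+2E(L_kQ_k)+O(\gamma^2).\tag{17}
$$

*Step 2 (third moments).* The following is a multi-arm version of the moment identities for stopped sums of Chow, Robbins & Teicher (1965). Call $X=\sum_l\sum_{i\le M_l}\phi_l(\xi_{i,l})$ a *linear sum* if the $\phi_l$ are bounded, non-random and centred. Revealing the patients in order of arrival makes $X$ the terminal value of a martingale with bounded increments. The predictable covariation $\langle X,X'\rangle$ of two linear sums is a linear function of $M$ with bounded non-random coefficients. Expanding the product one patient at a time gives
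$$
E(XX'X'')=E\big(X\langle X',X''\rangle+X'\langle X,X''\rangle+X''\langle X,X'\rangle\big)+O(n).
$$
Linear sums have mean zero, so $M$ may be replaced by $d$ in each covariation. By the Cauchy–Schwarz inequality, $E(XX'X'')=O(n\gamma)$.

The sum $B_{ll'}$ is also a martingale. When a patient is added to arm $l$, the conditional covariance of the increments of $X$ and $B_{ll'}$ is the current value of a linear sum $\tilde X$ on arm $l'$. That sum is built from the centred function $y\mapsto\int\phi_l(a)h^\circ_{ll'}(a,y)P_l(da)$. The same holds, with a linear sum $\tilde X'$, when the arms are exchanged. Assignments are predictable, so
$$
E(XB_{ll'})=E(M_l\tilde X+M_{l'}\tilde X')=E(d_l\tilde X+d_{l'}\tilde X')=O(n\gamma).
$$
The terms $\mathcal Q(A)$ and $\mathcal L(B)$ thus contribute $O(\gamma)$ to (17).

*Step 3 (the leading terms).* From $M=T-\Lambda-r^J$ we obtain $d=L-\bar r+\varepsilon$ with $\|\varepsilon\|_2=O(\mathcal E)$. By (9),
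$$
EL_k^2=\sum_lW_{kl}EM_l=n\sigma_k^2-(W\bar r)_k+O(\mathcal E).
$$
Similarly $E(S_{kl}L_k)=\nu_{kl}EM_l/v_l=n\nu_{kl}+O(n^{1/2}\gamma)$. Hence, by Step 2,
$$
E(d_lS_{kl}L_k)=E(L_lS_{kl}L_k)-\bar r_lE(S_{kl}L_k)+O(n\mathcal E)=-n\bar r_l\nu_{kl}+O(n\mathcal E).
$$
It follows that $2E(L_kQ_k)=2(W\bar r)_k+O(\mathcal E)$. Substitution in (17) proves the lemma. ∎

Taking $\bar r=0$ gives $|R_{n,k}|\le C\bar m_J$. Also
$$
N-T(N)=(N-Y^J)-\Lambda-\{T(N)-T(M^J)\},
$$
so Lemma 3 gives $E\|N-T(N)\|^2\le C\bar m_J$. If the number of looks was lowered, the value used has $u_J<u_*^2$ and both bounds are constants. This proves Theorem 2(iii).

Now fix $J$, and define
$$
q^1_\eta=q^1+\eta\Big(1-\sum_lb_l\Big)\mathbf 1,\qquad s^{j+1}_\eta=(1+2\eta)(2\lambda_jq^j_\eta)^{1/2},\qquad q_\eta^{j+1}=(W+\eta\mathbf 1\mathbf 1^{\mathrm T})s^{j+1}_\eta.
$$
By Lemma 2, $m_j\le Ca_{n,j}$ and $\log m_j\sim2^{1-j}\log n$. The revision $Y^{j+1}-Y^j$ is $O_P(n^{1/2})$ for $j=1$ and $O_P(\bar m_j^{1/2})$ for $j\ge2$. In both cases it is $o_P(a_{n,j+1})$.

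Since $a_{n,j+1}^2=a_{n,j}\log n$, induction using (4), (5) and Lemma 1 gives
$$
V^j/a_{n,j}\to q^j_\eta,\qquad r^{j+1}/a_{n,j+1}\to s_\eta^{j+1}
$$
in probability, uniformly over $\mathcal P_{b'}$. The second ratio is bounded, so it also converges in $L^2$. Lemma 4 with $\bar r=a_{n,J}s^J_\eta$ gives $R_{n,k}/a_{n,J}\to(Ws^J_\eta)_k$ uniformly. As $\eta\to0$, $Ws_\eta^J\to q^J$ uniformly. This proves Theorem 3(ii). ∎

#### A6. A prior for the lower bounds

**Lemma 5.** *Let $\mathcal U\subset\mathcal P_b$ be a neighbourhood of $P^0$. For each $n$ there are a finite-dimensional family $(P_\theta)$ and a prior $\Pi$, with $P_\theta\in\mathcal U$ on the support of $\Pi$, that have the following properties.*

*(i) For every design, $D=\int E_\theta\|F(N)\|^2d\Pi$ satisfies*
$$
\Big|\int R_n\,d\Pi-D\Big|\le C(1+D^{1/2}).
$$

*(ii) Given $k$ and constants $\alpha_l$, there is a vector $\omega$ such that $dP_{\theta+t\omega,l}\propto e^{t\phi_l}dP_{\theta,l}$ for all $\theta$ and $t$. The functions $\phi_l$ are bounded uniformly in $n$ and $\mathcal U$, and converge to $\alpha_l\psi_{kl}(\cdot\,;P^0)$ in $L^2(P^0_l)$. Translation by $t\omega$ moves $\Pi$ by at most $C|t|$ in total variation.*

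*Proof. Step 1 (construction).* Let $\mu=K^{-1}\sum_lP^0_l$, and let $(e_i)$ be an orthonormal basis of $L^2(\mu)$. Put $g_i(a)=\int h(a,y)e_i(y)\mu(dy)$. By Bessel's inequality, $\sum_ig_i(a)^2\le1$ for all $a$. For $\theta=(\theta_{li})\in\mathbb R^{KI}$ define
$$
dP_{\theta,l}\propto\exp\Big(\epsilon\sum_{i\le I}\theta_{li}g_i\Big)dP^0_l,\qquad X(\theta)=\sum_l\int\Big(\frac{dP_{\theta,l}}{dP^0_l}-1\Big)^2dP^0_l.
$$
Choose $x_0\in(0,1)$ so that $X\le x_0$ implies $P_\theta\in\mathcal U$.

Let $\Phi$ be the standard Gaussian law of $\theta$. Under $\Phi$, each unnormalized density has expected squared $L^2(P^0_l)$ distance at most $e^{2\epsilon^2}-1$ from one. Hence $\epsilon>0$ can be fixed, independently of $I$, so that $\Phi(X\le x_0/2)\ge1/2$. Let $\zeta$ be a fixed smooth $[0,1]$-valued function of $X$, equal to one for $X\le x_0/2$ and to zero for $X\ge x_0$. Set $d\Pi\propto\zeta^2d\Phi$.

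On $\{X\le x_0\}$, the densities $p_l=dP_{\theta,l}/d\mu$ satisfy $\int p_l^2d\mu\le2K$. For each $k$ define a vector field $w^k$ on this set by
$$
w^k_{li}(\theta)=\frac1{\epsilon v_l}\sum_{l'\ne l}(\dot\rho_{ll'})_k\int e_i\,dP_{\theta,l'},
$$
where $v$ and $\dot\rho$ are evaluated at $P_\theta$.

By Parseval's identity, $\int h(a,y)P_{\theta,l'}(dy)=\sum_ig_i(a)\int e_i\,dP_{\theta,l'}$. The score on arm $l$ in the direction $w^k$ is therefore $\psi_{kl}/v_l$, apart from the terms with $i>I$. By the Cauchy–Schwarz inequality, those terms have squared $L^2(P_{\theta,l})$ norm at most $C\|\sum_{i>I}g_i^2\|_{L^2(\mu)}$, which tends to zero as $I\to\infty$. Choose $I$ so that their norm is at most $n^{-2}$.

*Step 2 (bounds free of the dimension).* The score for $\theta_{li}$ is $\epsilon(g_i-\int g_i\,dP_{\theta,l})$, and the vector of these scores has norm at most $2\epsilon$ at every point. So $\nabla X$ and $\nabla\Delta_{ll'}$ are bounded on $\{X\le x_0\}$, independently of $I$. Bessel's inequality gives
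$$
\sum_i\Big(\int e_i\,dP_{\theta,l}\Big)^2\le2K,\qquad
\sum_{i,i'}\Big(\frac{\partial}{\partial\theta_{li'}}\int e_i\,dP_{\theta,l}\Big)^2\le4\epsilon^2\int p_l^2\,d\mu .
$$
Thus $\|\nabla\zeta\|$, $\|w^k\|$ and the Hilbert–Schmidt norm of $\nabla w^k$ are bounded on that set, independently of $I$.

For a bounded, continuously differentiable field $w$ with bounded derivative, put $\nabla^*w=\theta^{\mathrm T}w-\operatorname{div}w$. Gaussian integration by parts (Nualart, 2006, Proposition 1.3.1) gives, for bounded smooth $f$ with bounded gradient,
$$
\int w^{\mathrm T}\nabla f\,d\Phi=\int f\,\nabla^*w\,d\Phi,\qquad \int(\nabla^*w)^2d\Phi\le\int(\|w\|^2+\|\nabla w\|_{\mathrm{HS}}^2)\,d\Phi .
$$
Since $\nabla^*(\zeta^2w^k)=\zeta\{\nabla^*(\zeta w^k)-(w^k)^{\mathrm T}\nabla\zeta\}$, it follows that
$$
\Big|\int(w^k)^{\mathrm T}\nabla f\,d\Pi\Big|\le C\Big(\int f^2d\Pi\Big)^{1/2}.\tag{18}
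$$

*Step 3 (the risk identity).* Let $\beta(\theta)=E_\theta N-nv=E_\theta F(N)$, so that $\int\|\beta\|^2d\Pi\le D$. The vector $N$ is a function of $U$ and finitely many responses, so $E_\theta N_k$ may be differentiated under the integral sign. The scores of unused responses contribute nothing. Along $w^k$, the derivative of $E_\theta N_k$ is therefore $E_\theta\{N_kL_k(N)\}+O(1)$, and that of $nv_k$ is $n\sigma_k^2+O(1)$. By (9), $E_\theta L_k(N)^2=n\sigma_k^2+(W\beta)_k$. Expanding $F_k(N)^2$ now gives
$$
R_{n,k}=E_\theta F_k(N)^2+2(w^k)^{\mathrm T}\nabla\beta_k-(W\beta)_k+O(1).
$$
Sum over $k$, integrate, and apply (18) to obtain (i).

For (ii), take $\omega_{li}=\alpha_lv_l(P^0)w^k_{li}(0)$, and let $\phi_l$ be $\epsilon\sum_i\omega_{li}g_i$ centred under $P^0_l$. This function does not depend on $\epsilon$, is bounded by the Cauchy–Schwarz inequality, and converges by Step 1. The derivative of the density of $\Pi$ along $\omega$ has $L^1$ norm at most $C\|\omega\|\le C$, which gives the bound on translations. ∎

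#### A7. Proof of Theorem 2(i) and (ii)

Lemma 5(i) gives $\sup_{\mathcal U}R_n\ge D/2-C$. This proves (i).

For (ii), shrink $\mathcal U$ so that $W_{1l}\ge w_0\in(0,1]$ on $\mathcal U$ for every $l$. Fix $P\in\mathcal U$ and consider the martingale
$$
E\{F_1(N)\mid\mathcal G_j\}=E(N_1\mid\mathcal G_j)-nv_1-L_1(M^j).
$$
Given $\mathcal G_j$, the count $N_1$ lies in a known interval of length $m_{j+1}$. So the first term changes by at most $m_{j+1}$ between $j$ and $j+1$. By (9) and the triangle inequality, the martingale increment has conditional second moment at least $z_j^2$, where
$$
z_j=\big[\{w_0(m_j-m_{j+1})\}^{1/2}-m_{j+1}\big]_+ .
$$
Hence $EF_1(N)^2\ge Ez^2$, with $z=\max_{1\le j\le J}z_j$.

By definition, $m_j\le m_{j+1}+(z+m_{j+1})^2/w_0$, and $m_{J+1}=0$. The numbers $y_j=5w_0^{-1}\max(m_j,z,1)$ therefore satisfy $y_j\le y_{j+1}^2$ and $y_J\le5w_0^{-2}(1+z^2)$. It follows that
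$$
5w_0^{-2}(1+z^2)\ge m_1^{2^{1-J}}.
$$
The burn-in condition gives $\operatorname{pr}(m_1\ge cn)\to1$, so $D\ge cu_J-1$ for large $n$. ∎

#### A8. Proof of Theorem 3(i)

Fix $J$. It suffices to consider a subsequence along which $\sup_{\mathcal U}R_n\le Ca_{n,J}$. Apply Lemma 5 to a smaller neighbourhood of $P^0$. Then
$$
D=O(a_{n,J}),\qquad \int R_n\,d\Pi=D+o(a_{n,J}).\tag{19}
$$

Let $\mathbb P$ be the joint law of $\theta$ and the data, and write $\ell=\log n$. The quantities $nv$, $L$, $F$ and $W$ are evaluated at $P_\theta$, while $\tau_k$, $s^j$ and $q^j$ are evaluated at $P^0$. The symbol $\iota$ denotes positive constants, free of $n$, that tend to zero as the neighbourhood shrinks.

Put $\tilde r^j=-F(M^j)$, whose coordinates sum to $m_j$. The main task is to show that, for $2\le j\le J$, every $\varepsilon\in(0,1)$ and all sufficiently small neighbourhoods,
$$
\mathbb P\{\tilde r^j\ge(1-\varepsilon)a_{n,j}s^j\}\to1.\tag{20}
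$$

*Step 1 (two tools).* Let $S$ be a sum of independent centred variables bounded by $C$, with variance $V\ge n^c$. Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2) give, for fixed $z>0$ and uniformly over such sums,
$$
\operatorname{pr}\{S\le-z(V\ell)^{1/2}\}=n^{-z^2/2+o(1)}.\tag{21}
$$

By Hoeffding's inequality and a union bound, for each $\theta$ there is an event $\Omega$, of probability at least $1-n^{-2}$, on which
$$
\|L(x)-L(y)\|^2\le C\ell\|x-y\|\qquad\text{for all }x,y\in\{0,\ldots,n\}^K.
$$
Since $N-y=F(N)-F(y)+L(N)-L(y)$, solving the resulting quadratic inequality gives
$$
\|L(N)-L(y)\|\le\|F(N)\|+C\{\ell\|F(y)\|\}^{1/2}+C\ell
$$
on $\Omega$. Consequently, for every such $y$ and every $j$,
$$
M^j_k-nv_k-L_k(y)\le N_k-nv_k-L_k(y)\le2\|F(N)\|+C\{\ell\|F(y)\|\}^{1/2}+C\ell.\tag{22}
$$

*Step 2 (the case $j=2$).* Fix $k$ and $0<z<(2\lambda_1)^{1/2}\tau_k$. For this step only, increase $b$ slightly, keeping this inequality and $P^0\in\mathcal P_b$. Then $\operatorname{pr}(M^1\le x^0)\to1$ with $x^0=\lfloor nb\rfloor$. Choose $\alpha>0$ with $z<\alpha\tau_k^2$ and $\alpha^2\tau_k^2<2\lambda_1$. With all quantities evaluated at $P^0$, put
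$$
\alpha_l=\alpha\Big(\frac1{b_l}-\frac1{v_l}\Big),\qquad \kappa^2=\sum_l\frac{\nu_{kl}(v_l-b_l)}{v_l^2}.
$$
Then
$$
\sum_l\alpha_l\nu_{kl}=\alpha\tau_k^2,\qquad \sum_l\frac{b_l\alpha_l\nu_{kl}}{v_l}=\alpha\kappa^2,\qquad \sum_lb_l\alpha_l^2\nu_{kl}=\alpha^2(\tau_k^2-\kappa^2).\tag{23}
$$

Take $\omega$ from Lemma 5(ii), and let $\theta^+=\theta+(\ell/n)^{1/2}\omega$. The event
$$
\mathcal B_\theta=\{M^1\le x^0,\ M^2_k\ge nv_k(P_\theta)-z(n\ell)^{1/2}\}
$$
is determined by $U$ and the responses $\xi_{i,l}$ with $i\le x^0_l$. Let $p(\theta)$ be its probability under $P_\theta$.

Expand the exponential tilt in Lemma 5(ii) and use (23). The following three estimates hold for large $n$, uniformly on the support of $\Pi$.

- The target satisfies $n\{v_k(P_{\theta^+})-v_k(P_\theta)\}\ge(\alpha\tau_k^2-\iota)(n\ell)^{1/2}$.
- Under $P_{\theta^+}$, the sum $L_k(x^0)$, still formed with the influence function at $P_\theta$, has mean at most $(\alpha\kappa^2+\iota)(n\ell)^{1/2}$ and variance $O(n)$.
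- Under $P_{\theta^+}$, the log-likelihood ratio of $P_{\theta^+}$ to $P_\theta$ for those responses has mean at most $\{\alpha^2(\tau_k^2-\kappa^2)/2+\iota\}\ell$ and variance $O(\ell)$.

By Chebyshev's inequality and a change of measure, the event $\mathcal B_{\theta^+}\cap\{L_k(x^0)\le(\alpha\kappa^2+\iota)(n\ell)^{1/2}\}$ has $P_\theta$-probability at least
$$
\{p(\theta^+)-o(1)\}\,n^{-\alpha^2(\tau_k^2-\kappa^2)/2-\iota}.
$$
Let $y=\lfloor nv(P_\theta)\rfloor$. The event $\{L_k(y)-L_k(x^0)\le-\alpha\kappa^2(n\ell)^{1/2}\}$ is independent of the previous one. By (21), its $P_\theta$-probability is at least $n^{-\alpha^2\kappa^2/2-\iota}$. When both events occur,
$$
M_k^2-nv_k-L_k(y)\ge(\alpha\tau_k^2-z-\iota)(n\ell)^{1/2}.
$$
On $\Omega$ we have $\|F(y)\|\le C(n\ell)^{1/2}$, so (22) forces $\|F(N)\|^2\ge n$ for large $n$. Therefore
$$
D\ge n\Big[n^{-\alpha^2\tau_k^2/2-\iota}\Big\{\int p(\theta^+)\,d\Pi-o(1)\Big\}-n^{-2}\Big].
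$$

By (19), $D\le n^{1-\lambda_1+o(1)}$. For small $\iota$ it follows that $\int p(\theta^+)\,d\Pi\to0$, and then $\int p\,d\Pi\to0$ by Lemma 5(ii). Thus $nv_k-M^2_k>z(n\ell)^{1/2}$ with probability tending to one. Since $L(M^2)=O_{\mathbb P}(n^{1/2})$ and $z$ can be taken arbitrarily close to $s^2_k$, this proves (20) for $j=2$.

*Step 3 (from $j$ to $j+1$).* Let $2\le j<J$, and let $\mathcal A$ be the event in (20). On $\mathcal A$ put
$$
y=M^j+\lfloor\tilde r^j\rfloor,\qquad Z=L(y)-L(M^j).
$$
Given $\theta$ and $\mathcal G_j$, the $k$th coordinate $(Z)_k$ is a sum of independent, bounded, centred variables with variance $V=(W\lfloor\tilde r^j\rfloor)_k$. By Condition 3, for large $n$,
$$
V\ge cm_j,\qquad V\ge(1-\varepsilon-\iota)q^j_ka_{n,j}.
$$
Also $F(y)=-Z+O(1)$, so $\|F(y)\|\le C(m_j\ell)^{1/2}$ on $\Omega$.

Fix $0<z<z'<(2\lambda_j)^{1/2}$, and let
$$
\mathcal B=\mathcal A\cap\{nv_k+L_k(M^j)-M^{j+1}_k\le z(V\ell)^{1/2}\},
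$$
which is determined by $\theta$ and $\mathcal G_j$. If $\mathcal B$ and $\Omega$ occur and $(Z)_k\le-z'(V\ell)^{1/2}$, then
$$
M^{j+1}_k-nv_k-L_k(y)\ge(z'-z)(V\ell)^{1/2}.
$$
By (22), this forces $\|F(N)\|^2\ge u_j$ for large $n$. Hence (21) gives
$$
D\ge u_j\{n^{-z'^2/2+o(1)}\,\mathbb P(\mathcal B)-n^{-2}\}.
$$
Since $D\le u_jn^{-\lambda_j+o(1)}$ by (19), $\mathbb P(\mathcal B)\to0$.

Finally, $L_k(M^{j+1})-L_k(M^j)$ has conditional mean zero and, on $\mathcal A$, conditional variance at most $CV$. So $\tilde r^{j+1}_k\ge\{z-o(1)\}(V\ell)^{1/2}$ with probability tending to one. As $\varepsilon$ is arbitrary and $z$ can be taken arbitrarily close to $(2\lambda_j)^{1/2}$, this proves (20) for $j+1$.

*Step 4 (the last stage).* Write
$$
F(N)=(N-M^J-\tilde r^J)-\{L(N)-L(M^J)\}.
$$
The first part is determined by $\theta$ and $\mathcal G_J$, and the second has conditional mean zero. By (9),
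$$
D=\mathbb E\|N-M^J-\tilde r^J\|^2+\mathbb E\sum_{k,l}W_{kl}(N_l-M^J_l).
$$
By (19), the first term shows that $N-M^J=\tilde r^J+o_{\mathbb P}(a_{n,J})$. The summands in the second term are non-negative, so (20) gives
$$
\liminf D/a_{n,J}\ge(1-\varepsilon-\iota)\sum_kq^J_k.
$$
Combine this with (19), then shrink the neighbourhood and let $\varepsilon\to0$. ∎
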